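# THE EFFECTIVE NUMBER OF ENTRY STATES IN MULTILEVEL SPLITTING

Claude

*Autonomous unpublished manuscript*

The classical analysis of multilevel splitting requires that each threshold be entered through a bounded number of states. We identify what replaces this number on a general state space. Suppose that a rare event consists of surviving $k$ stages, and that a simulated transition, which may return several weighted states, has relative second moment at most $K$. Suppose also that the importance function is unknown but, after scaling, lies within a factor of two of a function built from a given family of candidates by suprema and mixtures. The family is arbitrary. To the family, and to a lower bound on the mean of the scaled function, we attach an integer $r$, the *effective number of entry states*. A single splitting rule attains relative error $\epsilon$ with $O(Krk^2/\epsilon^2)$ simulated transitions. In the worst case over these models, no procedure that passes once through the stages does better by more than an absolute constant. At fixed accuracy, and for $r\le 2^{k/4}$, no procedure of any kind does better by more than a factor $O(\log^3(2r))$. The number $r$ can be exponentially smaller than the number of states. We illustrate this with finite-horizon estimators, of cost polynomial in the size of the network, for total overflow in series networks with blocking and in intree networks with Markov-modulated sources and servers.

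## INTRODUCTION

Splitting estimates a small probability by copying the simulated paths that make progress toward the event of interest (Kahn and Harris 1951). Its attraction is that it seems to need little knowledge of the model. It does need some, since one must decide what counts as progress. This paper determines how the cost of rare event simulation depends on that knowledge.

Glasserman et al. (1999) analyzed splitting when each of $k$ thresholds can be entered through only $r$ states and the transition matrices between thresholds converge. They showed that the number of surviving paths should be held roughly constant. In the homogeneous case, a fixed relative error then costs $O(k^2)$ trials. They regarded the finiteness of $r$ as their most serious restriction, and showed experimentally that the method can fail for two queues in tandem. Together with the necessary conditions in Glasserman et al. (1998), this suggested that in higher dimensions one must first understand how the rare event occurs.

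Much of the later theory starts from one good importance function. Dean and Dupuis (2009) obtain subexponential cost from a suitable subsolution of a Hamilton–Jacobi equation, and Blanchet et al. (2011) sharpen this to polynomial cost for Jackson networks. Adaptive splitting (Cérou and Guyader 2007) chooses the levels of a given score. The weighted ensemble method (Huber and Kim 1996) keeps paths in each cell of a given partition, and its optimal variance is known in the limit of many paths (Aristoff et al. 2023). Golowich et al. (2026) give nonasymptotic guarantees for particle methods guided by one approximate value function, under a one-step condition close to ours.

A modeler often has information of a different kind. Consider $d$ stations in series, and let $y_i$ be the number of jobs in the first $i$ stations. It may be hard to say which station is responsible for a large total population. But once the future arrivals and service opportunities are fixed, the states that lead to overflow form a union of sets $\{y_i\ge a\}$. We thus have $d$ competing systems of thresholds and do not know how to combine them. It turns out that we need not know. It suffices to split each path according to the coordinate in which it is rarest among the current paths. The cost then depends on the number of thresholds, which is linear in $d$, and not on the number of states, which is exponential in $d$.

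We describe such information in general by a family $\mathcal G$ of candidate importance functions. Roughly, its effective number of entry states $r$ is the largest number of weighted states such that each carries most of the probability under some candidate. We prove three results, each valid for every family.

- One splitting rule, which needs no pilot runs and no decay rates, attains relative error $\epsilon$ with at most $768Krk^2/\epsilon^2$ trials on average. Here $K$ bounds the relative second moment of one trial.
- Every procedure that passes once through the stages needs $Krk^2/(1152\epsilon^2)$ trials on some model consistent with $\mathcal G$.
- Every procedure, including one that learns from pilot runs or works backward from the event, needs order $Krk^2/\log^3(2r)$ trials on some such model, provided $r\le2^{k/4}$.

Thus the bound $O(k^2)$ can be guaranteed exactly when $r$ is bounded, and polynomial cost exactly when $r$ is polynomial. Whenever the information in $\mathcal G$ permits efficient estimation by any method, it permits efficient estimation by splitting.

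Several ingredients come from elsewhere. Our splitting factors are the *sensitivities* that Langberg and Schulman (2010) introduced for approximating a family of integrals. The martingale decomposition of the error is standard for particle methods (Del Moral 2004). For families of sets, $r$ is a weighted relative of the nonredundancy that governs sparsification in Brakensiek and Guruswami (2025). That overlapping classes of states can be handled in polynomial time is known from approximate counting for automata and acyclic networks (Arenas et al. 2021a, 2021b; Feng and Guo 2023; Meel and de Colnet 2025), and our queueing examples are close in spirit to that work. What we believe to be new is the characterization itself: matching upper and lower bounds, in terms of one combinatorial quantity, for an arbitrary family.

Section 1 gives the setting and defines $r$. Section 2 analyzes the splitting rule, and §3 gives the lower bounds. Section 4 treats queueing networks, and §5 discusses limitations. The longer proofs are in the appendix.

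## 1. THE SETTING

Let $P_1,\dots,P_k$ be substochastic kernels on a measurable space $\mathcal X$, and fix $x_0\in\mathcal X$. Stage $t$ may be the passage from one threshold to the next, or simply one time step. Put

$$
\gamma_t=P_1\cdots P_t\mathbf 1(x_0),\qquad h_t=P_{t+1}\cdots P_k\mathbf 1,\qquad \pi_t=P_1\cdots P_t(x_0,\cdot)/\gamma_t .
$$

We wish to estimate $\gamma=\gamma_k>0$. The function $h_t$ is the *importance function*, and $\pi_t$ is the entrance distribution at stage $t$. Writing $\mu(f)$ for $\int f\,d\mu$, we have

$$
\pi_t(h_t)=\gamma/\gamma_t. \tag{1}
$$

The kernels are available only through independent *trials*. A trial at stage $t$ from state $x$ returns a random measure $\xi$ with finitely many atoms, total mass at most one, and mean $P_t(x,\cdot)$. An *ordinary* trial returns the next state with weight one, or nothing if the path is terminated. The more general form allows part of the randomness to be integrated out, as when the initial distribution or the routing probabilities are known. A *model* specifies $x_0$ and the distributions of the trials. We write $\mathcal X_t$ for the set of states attainable at stage $t$, with $\mathcal X_0=\{x_0\}$.

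Let $\mathcal G$ be any family of functions from $\mathcal X$ to $[0,1]$ that contains the constant $\mathbf 1$. Its *hull* $\bar{\mathcal G}$ is the smallest class that contains $\mathcal G$ and $0$ and is closed under pointwise suprema and probability mixtures. For example, if $\mathcal G$ consists of indicators of sets, the hull contains the probability that $x$ lies in a random union of those sets. Suprema are assumed measurable where needed. Fix $\delta\in(0,1/2]$ and $K\ge1$.

**ASSUMPTION 1.** *For $0\le t<k$ there are $c_t>0$ and $\phi_t\in\bar{\mathcal G}$ such that $c_t\phi_t\le h_t\le2c_t\phi_t$ on $\mathcal X_t$ and $\pi_t(\phi_t)\ge\delta$.*

**ASSUMPTION 2.** *A trial at stage $t$ from $x\in\mathcal X_{t-1}$ satisfies $E[\xi(h_t)^2]\le Kh_{t-1}(x)^2$.*

Neither $c_t$ nor $\phi_t$ need be known. If $h_t\in\bar{\mathcal G}$ for each $t$, then by (1) Assumption 1 holds with $c_t=1$ and any $\delta\le\gamma$. Assumption 2 says that the rarity is not concentrated in a single trial. It holds if each possible outcome of a trial has probability at least $1/K$, since then $\xi(h_t)\le Kh_{t-1}(x)$.

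**DEFINITION.** A *configuration* of size $n$ consists of states $x_1,\dots,x_n$, candidates $g_1,\dots,g_n\in\mathcal G$, and positive weights $w_1,\dots,w_n$ with sum at most one, such that

$$
w_ig_i(x_i)\ \ge\ \delta+\sum_{j\ne i}w_jg_i(x_j),\qquad i=1,\dots,n. \tag{2}
$$

The *effective number of entry states* $r=r(\mathcal G,\delta)$ is the largest size of a configuration.

Clearly $1\le r\le1/\delta$. Any part of a configuration is again a configuration. The states in a configuration are distinct, since $x_i=x_j$ would force both $w_i>w_j$ and $w_j>w_i$.

We will use the following consequence of Turán's theorem: a directed graph on $n$ vertices with out-degrees at most $D$ has an independent set of size at least $n/(2D+1)$.

**PROPOSITION 1.** *(i) The number $r$ is at most the dimension of the linear span of $\mathcal G$. In particular, $r\le|\mathcal X|$ and $r\le|\mathcal G|$.*

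*(ii) If $\mathcal G$ consists of the indicators of $d$ nested families of sets, then $r\le d\log_2(1+1/\delta)$.*

*(iii) Suppose that $\mathcal G$ consists of indicators. Let $\beta$ be the supremum of the $n$ for which there are states and candidates with $g_i(x_j)=1\{i=j\}$, $1\le i,j\le n$. Then*

$$
\min(\beta,\lfloor1/\delta\rfloor)\le r\le3\beta\,(1+\log_2(1/\delta)).
$$

**PROOF.** (i) By (2), the matrix $(w_jg_i(x_j))$ is strictly diagonally dominant and hence nonsingular. So the $g_i$ are linearly independent.

(ii) Consider the $n'$ indices whose candidates come from one nested family, ordered so that $g_1\le g_2\le\cdots$. Then (2) gives $w_i\ge\delta+\sum_{j<i}w_j$. Hence $1\ge\sum_iw_i\ge(2^{n'}-1)\delta$.

(iii) For the lower bound take $w_i=\delta$. For the upper bound, group the indices by the value of $\lfloor\log_2(1/w_i)\rfloor$. There are at most $1+\log_2(1/\delta)$ groups. Within a group, (2) allows $g_i(x_j)=1$ for at most one $j\ne i$. An independent set for this relation has size at most $\beta$, so the group has size at most $3\beta$. □

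With finitely many entry states, let $\mathcal G$ consist of $\mathbf 1$ and the indicators of single states. The hull then contains every function into $[0,1]$, and $r=\min(|\mathcal X|,\lfloor1/\delta\rfloor)$. So $r$ extends the parameter of Glasserman et al. (1999).

## 2. SPLITTING WITH A FAMILY OF CANDIDATES

A *population* $\mu$ is a finite list of paths, with states $x_i$ and weights $w_i>0$. We regard it as a measure of total weight $W$. Define

$$
\iota(x)=\sup_{g\in\mathcal G}\frac{g(x)}{\mu(g)+4\delta W}. \tag{3}
$$

Since $\mathbf 1\in\mathcal G$, we have $\iota\ge1/(3W)$.

Fix $N>0$, and let $\mu_0$ be one path of weight one at $x_0$. Given $\mu=\mu_{t-1}$, obtain $\mu_t$ in two steps.

1. Replace path $i$ by $R_i$ copies, each of weight $1/(N\iota(x_i))$. The $R_i$ are independent, and $R_i$ is $Nw_i\iota(x_i)$ rounded at random to an adjacent integer so as to preserve its mean. It may be zero.
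2. Run a trial at stage $t$ from each copy, and multiply the returned weights by the weight of the copy.

An empty population remains empty. The estimator is $Y=\mu_k(\mathbf 1)$.

For one nested family of thresholds, $1/\iota(x)$ is essentially the total weight of the paths that are at least as high as $x$. The rule then keeps a comparable number of paths at every scale of probability. For several families, it uses the one in which this total weight is smallest.

### 2.1. Bound on the Effort

Given $\mu$, the expected number of trials at the next stage is $N\sum_iw_i\iota(x_i)$.

**LEMMA 1.** *Every population satisfies $\sum_iw_i\iota(x_i)\le8r$.*

**PROOF.** The sum is unchanged by scaling the weights, so take $W=1$. For each $i$ choose any $g_i\in\mathcal G$ for which $\iota_i=g_i(x_i)/(\mu(g_i)+4\delta)$ is at least $1/3$. It suffices to bound $\sum_iw_i\iota_i$ for every such choice.

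Note that $w_i\iota_i\le1$. Select each index $i$ independently with probability $p_i=w_i\iota_i/4$, and give it the new weight $v_i=1/(4\iota_i)$. Then

$$
p_iv_i=w_i/16,\qquad v_i\le3/4,\qquad v_ig_i(x_i)=\delta+\mu(g_i)/4 .
$$

Call $i$ *good* if it is selected and the other selected indices satisfy

$$
\sum_{j\ne i}v_jg_i(x_j)\le\mu(g_i)/4,\qquad \sum_{j\ne i}v_j\le1/4 .
$$

By Markov's inequality each condition fails with probability at most $1/4$, and both are independent of the selection of $i$. So $i$ is good with probability at least $p_i/2$. The good indices satisfy (2) with the weights $v_i$, and these weights sum to at most one. There are therefore never more than $r$ good indices. Taking expectations gives $\sum_ip_i/2\le r$. □

### 2.2. Bound on the Error

For every $\phi\in\bar{\mathcal G}$ and every $x$,

$$
\phi(x)\le\iota(x)\,\bigl(\mu(\phi)+4\delta W\bigr). \tag{4}
$$

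Indeed, (4) holds on $\mathcal G$ by definition, and it is preserved by suprema and by mixtures. We combine it with the following estimate.

**LEMMA 2.** *Let $(M_t,\mathcal F_t)$ be a nonnegative martingale with $M_0=\gamma$. Suppose that*

$$
\mathrm{Var}(M_t\mid\mathcal F_{t-1})\le aM_{t-1}(M_{t-1}+4\gamma V_{t-1}),
$$

*where $V_t\ge0$ and $E[V_t]\le1$. Then $P(|M_k-\gamma|>\epsilon\gamma)\le12ak/\epsilon^2$ for $0<\epsilon\le1$.*

**PROOF.** Let $\sigma$ be the first $t$ with $|M_t-\gamma|>\epsilon\gamma$. On $\{\sigma\ge t\}$ we have $M_{t-1}\le2\gamma$. Hence

$$
E[(M_{\sigma\wedge k}-\gamma)^2]\le\sum_{t=1}^k2a\gamma\,(2\gamma+4\gamma E[V_{t-1}])\le12ak\gamma^2 .
$$

Chebyshev's inequality now bounds $P(\sigma\le k)$. □

**THEOREM 1.** *The estimator $Y$ is unbiased. Under Assumptions 1 and 2 the following hold.*

*(i) Let $0<\epsilon\le1$ and $N=96Kk/\epsilon^2$. Then $P(|Y-\gamma|\le\epsilon\gamma)\ge3/4$, and the expected number of trials is at most $768Krk^2/\epsilon^2$.*

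*(ii) Suppose also that $\delta c_t\le\gamma$ for all $t$, and let $N=7Kk$. Then the product of $\mathrm{Var}(Y)$ and the expected number of trials is at most $250Krk^2\gamma^2$.*

Hence, when $\gamma$ decays exponentially in $k$ and $Kr$ grows subexponentially, (ii) gives asymptotic efficiency in the work-normalized sense of Glasserman et al. (1999). The kernels need not converge or mix.

**PROOF.** Let $\mathcal F_t$ be the history through stage $t$, and put $M_t=\mu_t(h_t)$ and $W_t=\mu_t(\mathbf 1)$. By construction, $E[\mu_t(f)\mid\mathcal F_{t-1}]=\mu_{t-1}(P_tf)$. So $M_t$ is a martingale from $M_0=\gamma$ to $M_k=Y$, and $E[W_t]=\gamma_t$. By Lemma 1, the expected number of trials is at most $8Nrk$.

Condition on $\mathcal F_{t-1}$, and let $\xi_i$ denote a trial from $x_i$. Random rounding gives $\mathrm{Var}(R_i)\le E[R_i]$. The sum of $R_i$ independent copies of $\xi_i(f)$ therefore has variance at most $E[R_i]E[\xi_i(f)^2]$. Different paths contribute independently, so

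$$
\mathrm{Var}(\mu_t(f)\mid\mathcal F_{t-1})\le\sum_i\frac{w_iE[\xi_i(f)^2]}{N\iota(x_i)}. \tag{5}
$$

By Assumption 1 and (4),

$$
h_{t-1}(x_i)\le2\iota(x_i)\,(M_{t-1}+4\delta c_{t-1}W_{t-1}).
$$

Take $f=h_t$ in (5), apply Assumption 2, and use this inequality on one of the two factors $h_{t-1}(x_i)$. This gives

$$
\mathrm{Var}(M_t\mid\mathcal F_{t-1})\le\frac{2K}{N}M_{t-1}\,(M_{t-1}+4\delta c_{t-1}W_{t-1}). \tag{6}
$$

By (1), $\delta c_t\le c_t\pi_t(\phi_t)\le\gamma/\gamma_t$. Lemma 2 thus applies with $a=2K/N$ and $V_t=W_t/\gamma_t$, which proves (i).

For (ii), the right side of (6) is at most $(2K/N)(3M_{t-1}^2+2\gamma^2W_{t-1}^2)$. Taking $f=\mathbf 1$ in (5) gives $E[W_t^2]\le(1+3/N)E[W_{t-1}^2]$. It follows that $s_t=E[M_t^2]+\gamma^2E[W_t^2]$ satisfies $s_t\le(1+7K/N)s_{t-1}$. Since $s_0=2\gamma^2$, we obtain $\mathrm{Var}(Y)\le(2e-1)\gamma^2$. The expected number of trials is at most $56Krk^2$, and (ii) follows. □

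If the factor 2 in Assumption 1 is replaced by $\kappa\ge2$, the same proof applies with $\kappa K/2$ in place of $K$.

## 3. OPTIMALITY

Fix $\mathcal G$, $\delta$, $K\ge2$, $k\ge4$ and $0<\epsilon\le1/6$, and consider the class of all models satisfying Assumptions 1 and 2. A *procedure* knows these parameters and $x_0$. It may request trials at any stage and from any state, in an order that depends on earlier outcomes and on its own randomization. It is *accurate* if, for every model in the class, it stops almost surely and has relative error at most $\epsilon$ with probability at least $3/4$. Its *effort* is the supremum over the class of its expected number of trials.

Our difficult models are built from two kinds of stages. At an *explicit* stage the outcome of a trial is a deterministic measure. At a *holding* stage a trial from $x$ returns $x$ with probability $1/K$ and nothing otherwise. To *favor* a state by $\eta$ is to raise this probability to $(1+\eta)/K$ for that state at all holding stages. All these stages satisfy Assumption 2. Trials from unattainable states return nothing.

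**LEMMA 3.** *Suppose that one model in the class is obtained from another by favoring $x$ by $\eta\le1/2$, and that this multiplies $\gamma$ by more than $(1+\epsilon)/(1-\epsilon)$. Then, under the original model, an accurate procedure makes on average at least $K/(8\eta^2)$ trials from $x$ at holding stages.*

**PROOF.** Let $\mathrm{kl}(p,q)$ be the relative entropy between two Bernoulli distributions. We use the change-of-measure inequality for sequential sampling (Kaufmann et al. 2016, Lemma 1). It states that the sum, over types of trial, of the expected number of trials under the first model times the relative entropy of one trial is at least $\mathrm{kl}(p,q)$. Here $p$ and $q$ are the probabilities, under the two models, of any event determined when the procedure stops.

Take the event that the output is within relative error $\epsilon$ of the original $\gamma$. Then $p\ge3/4$ and $q\le1/4$, so $\mathrm{kl}(p,q)\ge\frac12\log3>\frac12$. Only holding trials from $x$ contribute to the sum. With $q'=(1+\eta)/K\le3/4$, each contributes at most $(\eta/K)^2/(q'(1-q'))\le4\eta^2/K$. □

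### 3.1. Single-Pass Procedures

A procedure is *single-pass* if it never returns to an earlier stage. The rule of §2 is single-pass. So is any fixed number of independent replications of fixed splitting, fixed-effort splitting or weighted ensemble simulation on the given stages, when the replications are executed stage by stage.

**THEOREM 2.** *Every accurate single-pass procedure has effort at least $Krk^2/(1152\epsilon^2)$.*

Hence Theorem 1(i) is optimal among these procedures, up to an absolute constant, in all the parameters at once.

**PROOF.** Take a configuration of size $r$. In model $i$, stage 1 is explicit and puts weight $w_j$ on each $x_j$. Stages $2,\dots,k-1$ are holding stages. Stage $k$ is explicit and returns $x$ with weight $g_i(x)$. Obtain model $i'$ by favoring $x_i$ by $\eta$, where $(1+\eta)^{k-2}=1+6\epsilon$. Then $\eta\le12\epsilon/k\le1/2$.

Both models satisfy Assumption 1. At $t=0$ take $\phi_0=\mathbf 1$. For $1\le t<k$, the function $h_t$ is a multiple of $g_i$, apart from a factor in $[1,2]$ at $x_i$. Moreover, $\pi_t(g_i)\ge w_ig_i(x_i)\ge\delta$.

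By (2), the state $x_i$ accounts for more than half of $\gamma$ in model $i$. Favoring it multiplies $\gamma$ by more than $1+3\epsilon\ge(1+\epsilon)/(1-\epsilon)$. By Lemma 3, under model $i$ the procedure makes on average at least $Kk^2/(1152\epsilon^2)$ holding trials from $x_i$.

Models $1,\dots,r$ differ only at stage $k$. For a single-pass procedure, the holding trials therefore have the same distribution in all of them. Summing over $i$ completes the proof. □

### 3.2. Arbitrary Procedures

A procedure that first inspects the last stage escapes this argument, because it learns which state matters. One might therefore expect pilot runs to remove the factor $r$. At fixed accuracy they cannot.

**THEOREM 3.** *Let $n=\min(r,\lfloor2^{k/4}\rfloor)$. Every accurate procedure has effort at least*

$$
c\,\frac{Knk^2}{\log^3(2n)},
$$

*where $c>0$ is an absolute constant.*

The proof is in the appendix. The difficulty is that a hidden state must now gain a factor of order $n$ in order to affect $\gamma$, whereas Assumption 1 tolerates only a factor of two at a single state. We obtain the gain in logarithmically many doublings. Between them we insert stages, the same in all the models, that return the importance function to the hull.

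Combining Theorems 1 and 3 gives the following.

**COROLLARY 1.** *Fix $K\ge2$ and $\epsilon\le1/6$, and let $\mathcal G$ and $\delta$ depend on $k$ in any way. An accurate procedure with effort $O(k^2)$ exists if and only if $r$ is bounded. One with polynomial effort exists if and only if $r$ is polynomially bounded. One with effort $e^{o(k)}$ exists if and only if $r=e^{o(k)}$. In each case the splitting rule of §2 is such a procedure.*

The inserted stages use trials that return several states. For families of thresholds they can be avoided, as we also show in the appendix.

**PROPOSITION 2.** *Restrict the class to models whose trials at stages $2,\dots,k-1$ are ordinary. Then Theorem 3 remains true if $\mathcal G$ consists of indicators. For general $\mathcal G$ it remains true with $\sqrt n$ in place of $n$ in the numerator. Theorem 2 and Corollary 1 are unchanged.*

## 4. QUEUEING NETWORKS

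Assumption 1 can often be checked without calculating any probabilities. Fix all future random inputs, and consider the set of states from which the event then occurs. If this set is always a union of candidate thresholds, then averaging over the inputs shows that $h_t\in\bar{\mathcal G}$.

### 4.1. Stations in Series

Consider $d$ exponential servers in series with Poisson arrivals. Station 1 has unlimited room. Station $i\ge2$ holds at most $B_i\le\infty$ jobs, and a server stops while the next station is full. After uniformization, each transition is an arrival or a potential service at one station. Suppose that each of these $d+1$ possibilities has probability at least $1/K$. Start with one job, and let $\gamma$ be the probability that the total population reaches $b$ within $k$ transitions and before the network empties, where $2\le b\le k$.

**COROLLARY 2.** *With ordinary trials, the rule of §2 estimates $\gamma$ to relative error $\epsilon\le1$, with probability at least $3/4$, using on average at most $768K(db+1)k^2/\epsilon^2$ transitions.*

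**PROOF.** Let $y_i$ be the number of jobs in stations $1,\dots,i$, with $y_0=0$. An arrival adds one to $y_1,\dots,y_d$. A potential service at station $i$ replaces $y_i$ by

$$
\max(y_i-1,\ y_{i-1},\ y_{i+1}-B_{i+1}),
$$

where the last term is omitted for $i=d$. Represent overflow by an absorbing state with all $y_i=\infty$. Terminate a path when the network empties, or if it has not overflowed by stage $k$. Let $\mathcal G$ consist of $\mathbf 1$ and the indicators of $\{y_i\ge a\}$ for $1\le i\le d$ and $1\le a\le b$. By Proposition 1(i), $r\le db+1$. Take $\delta=K^{-k}\le\gamma$.

It remains to check that $h_t\in\bar{\mathcal G}$. Fix the future inputs and ignore termination and absorption. By the recursion, the population $s$ steps later has the form

$$
Z_s(y)=\max\Bigl(Z_s(0),\ \max_i(y_i+\beta_{s,i})\Bigr),\qquad \beta_{s,i}\in[-\infty,\infty).
$$

The path from $y$ dominates the path from $0$, and coincides with it once it has emptied. So $Z_s(y)>Z_s(0)$ implies that the path from $y$ has not emptied by step $s$.

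Suppose that the path from a finite state $y$ reaches $b$ at step $s$ before emptying. We find an index $i$ such that every state $y'$ with $y_i'\ge y_i$ also leads to overflow.

- If $Z_s(0)<b$, choose $i$ with $y_i+\beta_{s,i}\ge b$. Then $Z_s(y')\ge b>Z_s(0)$, so the path from $y'$ reaches $b$ without emptying.
- If $Z_s(0)\ge b$, let $u<s$ be the last step with $Z_u(0)=0$. Since $Z_u(y)\ge1$, we can choose $i$ with $y_i+\beta_{u,i}\ge1$. The path from $y'$ has then not emptied by step $u$. Afterward it dominates the path from $0$, which reaches $b$ without emptying again.

The set of states leading to overflow is therefore a union of thresholds, and Theorem 1 applies. □

Without the limit on the number of transitions, the overflow probability is at least $K^{-b}$. For a fixed network whose busy cycle has a geometric tail, a horizon $k=O(b)$ thus suffices at fixed accuracy. The effort is then $O(b^3)$, whatever the number of stations and wherever the bottleneck lies.

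### 4.2. Merging Independent Subsystems

When there are many modulated sources, it is better to proceed through the network than through time. For this we combine independent populations, as in the divide-and-conquer particle methods of Lindsten et al. (2017).

Consider a binary tree with $k$ internal nodes. Its leaves carry independent inputs with known, finitely supported distributions. Each internal node $v$ has a state $X_v\in\mathcal X$, which is a given function of the values at its two children. The event of interest is determined by the state at the root, and its probability is $\gamma\ge\delta$.

**ASSUMPTION 3.** *For each internal node $v$, and all fixed values of the leaves not below $v$, the indicator of the event belongs to $\bar{\mathcal G}$ as a function of $X_v$.*

Give each leaf its exact distribution as its population, and process the internal nodes from the leaves upward. At each node, form all pairs from the two children's populations, multiply their weights and compute their states. Then apply step 1 of §2. Let $Y$ be the final weight of the event at the root.

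**THEOREM 4.** *Under Assumption 3, let $0<\epsilon\le1$ and $N=48k/\epsilon^2$. Then $Y$ is unbiased, $P(|Y-\gamma|\le\epsilon\gamma)\ge3/4$, and the population kept at each internal node has expected size at most $8Nr$.*

**PROOF.** At any point, the current populations sit at the roots of disjoint subtrees that cover the leaves. Let $M$ be the weight of the event under the product of these populations, and let $V$ be the product of their total weights. Initially $M=\gamma$ and $V=1$, and finally $M=Y$. Forming pairs changes neither quantity, and step 1 preserves both in conditional expectation.

Suppose that step 1 is applied to a population $\mu$ of weight $W$, and that $V>0$. Then $M=(V/W)\mu(\phi)$, where $\phi$ is an average of the indicators in Assumption 3. So $\phi\in\bar{\mathcal G}$. By (4), the conditional variance of the new value of $M$ is at most

$$
\Bigl(\frac VW\Bigr)^2\sum_i\frac{w_i\phi(x_i)^2}{N\iota(x_i)}\le\frac1N\,M(M+4\delta V).
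$$

If $V=0$, then $M$ remains zero. Since $\delta\le\gamma$, Lemma 2 applies with $a=1/N$. Lemma 1 bounds the population sizes. □

### 4.3. Intree Networks with Modulated Sources and Servers

Intree networks are a standard model of multiplexing; see Chang et al. (1994) for importance sampling in this setting. Consider a tree with $n$ nodes, whose leaves are sources and whose other nodes are unlimited fluid buffers. Each node feeds its parent, and the output of the root leaves the network.

In slot $t$, a source $v$ emits $a_v(t)\ge0$ units of work. A buffer $v$ can forward $a_v(t)\ge0$ units, including work received in that slot. Each $a_v$ is a real-valued function of its own Markov chain with at most $m$ states. The chains are independent and their laws are known. The network starts empty, and $Q_\tau$ denotes the total backlog after $\tau$ slots. The modulating chains alone have up to $m^n$ joint states.

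**THEOREM 5.** *If $P(Q_\tau>b)\ge\delta$, this probability can be estimated to relative error $\epsilon\le1$, with probability at least $3/4$, in an expected number of arithmetic operations polynomial in $n$, $m$, $\tau$, $1/\epsilon$ and $\log(1/\delta)$.*

No stability condition is needed. If the event is possible at all, one may take $\delta=\min(1/2,p^{n\tau})$, where $p$ is the smallest positive initial or transition probability. The proof is in the appendix.

## 5. CONCLUDING REMARKS

We have shown that the worst-case cost of estimating a rare event probability is governed by the number of entry states that can matter separately, given what is known about the importance function. Splitting attains this cost up to a logarithmic factor at fixed accuracy. The knowledge required can be qualitative: the examples of §4 use the form of the network recursions and no large deviations analysis.

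Some limitations should be kept in mind. The family $\mathcal G$ must be supplied, and the lower bounds concern the worst model consistent with it, so a particular model may be much easier. Theorems 1–3 count trials only. Evaluating (3) amounts to sorting in our examples, but it may be hard for other families. We have not determined the optimal dependence on $\epsilon$ for procedures that make several passes, and Proposition 2 leaves a polynomial gap for general families with ordinary trials.

The network results concern total population or backlog. Overflow of one downstream buffer is not in general a union of the thresholds we used, and for that event we claim nothing beyond the bound obtained by counting states. Finally, we have not optimized the constants or tested the method numerically.

## APPENDIX: PROOFS

For a configuration, write

$$
d_i=w_ig_i(x_i),\qquad a_{ij}=w_jg_i(x_j)/d_i .
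$$

Then $d_i\ge\delta$, $a_{ii}=1$, and $\sum_{j\ne i}a_{ij}<1$. Inequalities between vectors or matrices are elementwise.

**PROOF OF THEOREM 3.** For a configuration of size one, the proof of Theorem 2 does not use the single-pass property. It gives a lower bound of order $Kk^2$, which settles the case $n<128$. Assume now that $n\ge128$, put $\lambda=\log_2n$, and take a configuration of size $n$.

*Choice of states.* Keep the $\lfloor n/128\rfloor\ge n/256$ indices of smallest weight. Their weights sum to at most $1/128$. Select each of them independently with probability $1/(2\lambda)$. Discard a selected $i$ if the sum of $a_{ij}$ over the other selected $j$ exceeds $1/\lambda$. By Markov's inequality, this has conditional probability at most $1/2$. Hence there is a set $J$ of size $m\ge n/(1024\lambda)$ with

$$
\sum_{j\in J}w_j\le\frac1{128},\qquad \sum_{j\in J,\ j\ne i}a_{ij}\le\frac1\lambda\quad(i\in J).
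$$

Choose the integer $L$ with $4m\le2^L<8m$. Since $m\le n/128$, we have $L\le\lambda\le k/4$. Let $\mathbf A=(a_{ij})_{i,j\in J}$ and $\mathbf w=(w_j)_{j\in J}$. Then

$$
\mathbf A\ge\mathbf I,\qquad \mathbf A^L\mathbf 1\le(1+1/L)^L\,\mathbf 1\le e\mathbf 1. \tag{7}
$$

Call $i\in J$ *admissible* if

$$
\mathbf w'\mathbf A^L\mathbf e_i\le2e\,\mathbf w'\mathbf 1/m, \tag{8}
$$

where $\mathbf e_i$ is the $i$th unit vector. By (7), the left sides of (8) sum to at most $e\,\mathbf w'\mathbf 1$. So at least $m/2$ indices are admissible.

*The models.* Put $\ell=\lfloor(k-1)/L\rfloor-1$, so that $\ell\ge k/L-2\ge k/(2L)\ge2$. In the base model, stage 1 is explicit and puts weight $w_j$ on $x_j$ for each $j\in J$. There follow $L$ rounds, each consisting of $\ell$ holding stages and then one explicit stage. From state $x$, the explicit stage puts on each $x_j$, $j\in J$, the weight

$$
\frac\delta m\,\frac{g_j(x)}{g_j(x_j)}\quad\text{in rounds }1,\dots,L-1,\qquad\qquad \frac\delta m\,\frac{g_j(x)}{d_j}\quad\text{in round }L .
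$$

These weights sum to at most one, because $g_j(x_j)\ge d_j\ge\delta$. Any remaining stages leave the state and weight unchanged.

For admissible $i$, obtain model $i$ by favoring $x_i$ by

$$
\eta=2^{1/\ell}-1\le1/\ell\le2L/k\le1/2 .
$$

This doubles the probability of surviving the holding stages of a round at $x_i$.

*The entrance distributions.* From stage 1 until just before the last explicit stage, the mass at $x_j$ is $w_jz_j$ times a factor common to all states and all the models. Initially $\mathbf z=\mathbf 1$. The holding stages of a round multiply $\mathbf z$ by $\mathbf D$, where $\mathbf D=\mathbf I$ in the base model and $\mathbf D=\mathbf I+\mathbf e_i\mathbf e_i'$ in model $i$. The explicit stage multiplies $\mathbf z$ by $\mathbf A$, since

$$
\sum_{l\in J}w_lz_l\,\frac{g_j(x_l)}{g_j(x_j)}=w_j(\mathbf A\mathbf z)_j .
$$

Put $\mathbf z^{(s)}=(\mathbf A\mathbf D)^s\mathbf 1$. In round $L$ the factor $w_j$ is absent, so $\gamma$ is a common multiple of $\mathbf 1'\mathbf z^{(L)}$. This sum is at most $em$ in the base model and at least $2^L\ge4m$ in model $i$. The ratio of the two probabilities is therefore at least $4/e>7/5\ge(1+\epsilon)/(1-\epsilon)$.

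In model $i$ we have $\mathbf z^{(s)}\le e2^s\mathbf 1$ for $s\le L$, and

$$
\mathbf z^{(s+1)}=\mathbf A\mathbf z^{(s)}+z_i^{(s)}\mathbf A\mathbf e_i .
$$

The powers of $\mathbf A$ increase, so

$$
\mathbf z^{(L)}=\mathbf A^L\mathbf 1+\sum_{s=0}^{L-1}z_i^{(s)}\mathbf A^{L-s}\mathbf e_i\le e\mathbf 1+e2^L\mathbf A^L\mathbf e_i .
$$

By (8), $\mathbf w'\mathbf z^{(L)}\le(e+16e^2)/128<1$. The same bound holds in the base model. Since $\mathbf z$ never decreases, we have $\mathbf z\ge\mathbf 1$ and $\mathbf w'\mathbf z\le1$ throughout. Thus $\pi_t(\{x_j\})\ge w_j$, and

$$
\pi_t(g_j)\ge d_j\ge\delta\qquad(j\in J) \tag{9}
$$

at every stage $t\ge1$ before the last explicit one.

*Verification of Assumption 1.* At $t=0$, and from the last explicit stage on, take $\phi_t=\mathbf 1$. Immediately before the explicit stage of a round, the importance function is a positive linear combination of the $g_j$, $j\in J$, by the form of that stage. It is thus a multiple of a convex combination $\phi\in\bar{\mathcal G}$ of these candidates. Earlier in the same round it is again a multiple of $\phi$, apart from a factor in $[1,2]$ at the favored state. By (9), $\pi_t(\phi)\ge\delta$. So all the models belong to the class.

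*Conclusion.* Apply Lemma 3 to the base model and each admissible $i$. Under the base model, the expected number of trials is at least

$$
\frac m2\cdot\frac K{8\eta^2}\ge\frac{Kmk^2}{64L^2}\ge\frac{Knk^2}{2^{16}\lambda^3}.\qquad\square
$$

**PROOF OF PROPOSITION 2.** The models used for Theorem 2 belong to the restricted class. So that theorem is unchanged, and we may again assume $n\ge128$, which implies $k\ge28$. Take a configuration of size $n$. We first find a set $J$, of size $m$, such that

$$
a_{ij}\le1/(4m)\quad\text{for all distinct }i,j\in J. \tag{10}
$$

For general $\mathcal G$, take $m=\lfloor\sqrt{n/8}\rfloor$ and draw an arc from $i$ to $j\ne i$ if $a_{ij}>1/(4m)$. Out-degrees are at most $4m-1$. So there is an independent set of size at least $n/(8m)\ge m$, and we take $m$ of its elements.

For indicators, $a_{ij}$ is either $0$ or $w_j/w_i$. Put $l_i=\lfloor\log_2(1/w_i)\rfloor$ and $p=\lceil\log_2(8n)\rceil$, and keep the largest class of indices whose $l_i$ agree modulo $p$. For distinct $i,j$ in this class there are three cases.

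- If $l_j<l_i$, then $w_j>w_i$, and so $a_{ij}=0$.
- If $l_j>l_i$, then $a_{ij}\le2^{1-p}\le1/(4n)$.
- If $l_j=l_i$, then $a_{ij}$ is zero or exceeds $1/2$. For each $i$, the latter happens for at most one $j$.

An independent set for the last relation gives (10) with $m\ge n/(3p)$.

In the base model, stage 1 puts weight $w_j$ on $x_j$ for $j\in J$. Stages $2,\dots,k-1$ are holding stages. Stage $k$ returns $x_j$ with weight $\delta/w_j\le1$. All $m$ states then contribute equally to $\gamma$. In model $i$, favor $x_i$ by $\eta$, where $(1+\eta)^{k-2}=4m$. Then $\eta\le\log_2(4m)/(k-2)\le1/2$, and $\gamma$ is multiplied by at least four.

For $1\le t<k$, the value $h_t(x_j)$ is proportional to $b_j/w_j$, where $b_i=1$ and $1/(4m)\le b_j\le1$. In the base model all $b_j$ equal one. Put

$$
\phi_t=\max_{l\in J}\ (b_l\delta/d_l)\,g_l\ \in\ \bar{\mathcal G}.
$$

By (10), $w_j\phi_t(x_j)=\delta\max_lb_la_{lj}=\delta b_j$. So $\phi_t$ is proportional to $h_t$ on the attainable states, and $\pi_t(\phi_t)\ge w_i\phi_t(x_i)=\delta$. With $\phi_0=\mathbf 1$, Assumption 1 holds.

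Lemma 3, summed over $i\in J$, gives effort at least $Km(k-2)^2/(8\log_2^2(4m))$. This proves both bounds. The general bound is enough for Corollary 1. □

**PROOF OF THEOREM 5.** For $0\le s\le\tau$, let $U_v(s)$ be the total work emitted during slots $1,\dots,\tau$ by the sources in the subtree of $v$, minus the output of $v$ during slots $1,\dots,s$. Then $Q_\tau=U_{\rm root}(\tau)$. For a source,

$$
U_v(s)=a_v(s+1)+\cdots+a_v(\tau).
$$

The cumulative output of a buffer satisfies $D_v(t)=\min\bigl(D_v(t-1)+a_v(t),\sum_uD_u(t)\bigr)$, where $u$ ranges over its children. Hence $U_v(0)=\sum_uU_u(0)$ and

$$
U_v(t)=\max\Bigl(U_v(t-1)-a_v(t),\ \sum_uU_u(t)\Bigr).
$$

We compute these vectors with states $(j,y)$, where $y\in\mathbb R^{\tau+1}$ and $j$ is the state of the one modulating chain being processed. There are three operations.

- At a source, start from $y=0$. In slot $t$, update $j$ and add $a_v(t)$ to $y_0,\dots,y_{t-1}$.
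- At a buffer, first add the vectors of the children, two at a time.
- Then, in slot $t$, update $j$ and replace $y_t$ by $\max(y_{t-1}-a_v(t),y_t)$.

In slot 1, the previous value of $j$ is ignored and the new one is drawn from the initial distribution. Each update of $j$ can be made by inversion from an independent uniform variable. Only the interval containing that variable matters, among at most $m^2$ intervals. The computation is therefore a binary tree as in §4.2, with $k\le n(\tau+1)$ internal nodes and at most $m^2$ values at each leaf.

With its other argument and $j$ fixed, each operation replaces every coordinate of $y$ by a maximum of coordinates plus constants. The updates of $j$ do not depend on $y$. So when all outside leaves are fixed,

$$
Q_\tau=\max_s\,(y_s+\beta_s(j)),\qquad \beta_s(j)\in[-\infty,\infty).
$$

Assumption 3 thus holds with $\mathcal G$ consisting of $\mathbf 1$ and the indicators of the sets $\{j=j_0,\ y_s\ge a\}$. These form $m(\tau+1)$ nested families, so Proposition 1(ii) gives $r\le m(\tau+1)\log_2(1+1/\delta)$.

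Theorem 4 now gives the stated accuracy, with expected population sizes at most

$$
S=8Nr=O\bigl(nm\tau^2\epsilon^{-2}\log(1/\delta)\bigr).
$$

Since $\mathrm{Var}(R_i)\le E[R_i]$, the second moments of these sizes are at most $S^2+S$. The two populations paired at a node are independent, so the number of pairs also has a polynomially bounded second moment. Each pair costs $O(\tau)$ operations. Finally, (3) becomes

$$
\frac1{\iota(j,y)}=4\delta W+\min_s\ \mu\{(j',y'):j'=j,\ y_s'\ge y_s\},
$$

which is evaluated for all paths by sorting on each coordinate. The expected total number of operations is therefore polynomial. □
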